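# Universality of Conjugate Integrators for Diffusion Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate integrators sample from a pre-trained diffusion model by taking Euler steps in a moving linear frame. The frame does not affect the exact dynamics, and it is tuned for sample quality at each step budget. We ask which distributions such tuning can produce. We answer this for the deterministic conjugate samplers of Phase Space Langevin Diffusion, with one $2\times2$ matrix per step in any data dimension. With $N$ steps there is a sharp threshold at matrices of size $\sqrt N$. Below it, every tuning converges to the law of the probability flow ODE. Above it, for the exact score of any finite data set that affinely spans the space, the possible limits are exactly the laws that inherit the orthogonal symmetries and independent factors of the data. For a generic data set, or a generic learned network, every law is a limit. At the same scale, universality fails if the momentum is removed or if noise is injected.

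## 1 Introduction

Many fast samplers for diffusion models have a few scalar coefficients that are fitted after training (Watson et al., 2022; Shaul et al., 2023; 2024). The network stays frozen and the coefficients treat all pixels alike. The fitting is therefore usually regarded as a way of reducing numerical error.

The *conjugate integrators* of Pandey, Rudolph and Mandt (2023) are a clean test of this view. Their free parameter $B_t$ only selects the coordinates in which the probability flow ODE is discretized, so every choice describes the same ODE. However, it is chosen again for each budget, and its effect can be large. On CIFAR-10, their tuned Verlet sampler has FID 2.11 at 100 network evaluations. The same splitting without conjugation has FID 2.86 at 1000.

**Problem Statement: The Reach of Tuning.** Freeze the network and let the frame depend on the number of steps $N$. Which distributions can the sampler converge to, and which properties of the training data survive every tuning? We study this for Phase Space Langevin Diffusion (PSLD; Pandey & Mandt, 2023). Our contributions are as follows (see also Table 1).

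- **A Sharp Threshold.** Matrices $B_t$ of size $o(\sqrt N)$ cannot change the limit. At size $\sqrt N$, the truncation error becomes a linear control acting on the ODE.
- **A Classification of Reachable Laws.** Above the threshold, with an exact score, symmetry and independence are the only properties that survive. For generic data sets and generic networks, all laws are reachable.
- **The Roles of Momentum and Determinism.** Non-augmented samplers and stochastic samplers are not universal, even with matrices of any size $o(N)$.

| Sampler | Bound on $B_t$ | Limits of the output law |
|---|---|---|
| PSLD, deterministic | $o(\sqrt N)$ | only the ODE law |
| PSLD, deterministic | $O(\sqrt N)$ | a set with bounded second moments |
| PSLD, deterministic, exact score | $\gg\sqrt N$ | exactly the laws with the data's symmetries and factors |
| PSLD, deterministic, generic network | $\gg\sqrt N$ | all laws |
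| Non-augmented, deterministic | $o(N)$ | only point masses and laws with a density |
| PSLD, stochastic | $o(N)$ | only point masses and laws with a density |

*Table 1: Limits reachable by tuning as $N\to\infty$. Sections 3 and 4 give the hypotheses.*

## 2 Background

**Augmented Diffusions.** Let $V=\mathbb R^d$. A state is a pair $z=(x,m)\in V^2$ of position and momentum. A $2\times2$ matrix acts on $z$ through its Kronecker product with $I_d$. For $c\in\mathbb R^2$ and $v\in V$, we write $c^\top z=c_1x+c_2m$ and $c\otimes v=(c_1v,c_2v)$. The PSLD forward process is $dz=Fz\,dt+Q^{1/2}dw$, where

$$F=\frac\beta2\begin{pmatrix}-\Gamma&M^{-1}\\-1&-\nu\end{pmatrix},\qquad Q=\beta\begin{pmatrix}\Gamma&0\\0&M\nu\end{pmatrix},\qquad \beta,\Gamma,\nu,M>0.$$

It starts from data $x_0\sim p$ and an independent centered isotropic Gaussian momentum. Sampling starts from $\mathcal N(0,\operatorname{diag}(1,M)\otimes I_d)$ at $t=T$ and stops at $t_{\min}>0$. We use the clock $\tau=T-t\in[0,S]$, where $S=T-t_{\min}$. For a score $s$, the probability flow ODE is

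$$\dot z=X_\tau(z):=-Fz+\tfrac12Q\,s(z,t)=L_\tau z+Y_\tau(z).\tag{1}$$

Throughout, $Y$ is smooth and bounded, and $L_\tau$ is a smooth $2\times2$ matrix whose $(2,1)$ entry has only isolated zeros. Let $\phi_{\tau,\tau'}$ be the flow of (1), and let $\mu$ be the law of its final position. Since $\phi_{0,S}$ is a diffeomorphism, $\mu$ has a density. Two kinds of score fit this form.

**Learned Scores.** Here $s=C_{\rm out}(t)\epsilon(z,t)$, with $C_{\rm out}$ a smooth invertible $2\times2$ matrix. If the network $\epsilon$ is smooth and bounded, (1) holds with $L=-F$.

**Exact Scores.** Let $p$ have compact support. Given $x_0$, the forward state has law $\mathcal N(a\otimes x_0,\Sigma\otimes I_d)$, where $a=e^{tF}e_1$. Put $c=\Sigma^{-1}a$ and $r=a^\top\Sigma^{-1}a$. Tweedie's formula gives

$$s=-\Sigma^{-1}z+c\otimes D_\tau(c^\top z),\qquad D_\tau=\nabla\psi_\tau,\qquad \psi_\tau(y)=\log\int e^{\langle v,y\rangle-r|v|^2/2}\,p(dv).\tag{2}$$

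The denoiser $D_\tau$ is bounded and Lipschitz. Here $L=-F-\frac12Q\Sigma^{-1}$. Its $(2,1)$ entry is analytic in $t>0$ and tends to $\beta/2$ as $t\to\infty$, because $\Sigma\to\operatorname{diag}(1,M)$. So its zeros are isolated. We set $\epsilon=C_{\rm out}^{-1}s$.

**Conjugate Integrators.** These apply Euler's method to $A_tz$, where $\frac{d}{dt}A_t=A_t(B_t-F)$ (Pandey et al., 2023, Appendix B.1). We take $N$ steps of size $h=S/N$, with $B_t$ equal to a $2\times2$ matrix $B_n$ during step $n$. In the original coordinates, the update from $t$ to $t-h$ is

$$\mathcal C_\Pi(\tilde z;z)=e^{h(B_n-\Pi F)}(I-hB_n)\tilde z+\frac12\int_0^he^{\theta(B_n-\Pi F)}\,\Pi QC_{\rm out}(t-h+\theta)\,d\theta\;\epsilon(z,t).\tag{3}$$

Section 3 applies to each of the three deterministic conjugate samplers of that paper.

- *Conjugate Euler* has $\Pi=I$ and $z^+=\mathcal C_I(z;z)$.
- *Conjugate Symplectic Euler* has $\Pi=\operatorname{diag}(1,0)$. It sets $m^+=m+hX^m_\tau(z)$ and takes $x^+$ from $\mathcal C_\Pi((x,m^+);z)$.
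- *Conjugate Velocity Verlet* also has $\Pi=\operatorname{diag}(1,0)$. It sets $\tilde m=m+\frac h2X^m_\tau(z)$, takes $x^+$ from $\mathcal C_\Pi((x,\tilde m);z)$, and sets $m^+=\tilde m+\frac h2X^m_{\tau+h}(x^+,\tilde m)$.

A superscript $m$ denotes the momentum component. The output is the final position.

## 3 What Tuning a Conjugate Integrator Can Generate

We first turn tuning into a control problem. We then solve that problem for exact scores and for learned scores.

**Definition 3.1 (Reachable Laws).** Given bounds $b=(b_N)$, a law $q$ on $V$ is *reachable* if there are $N$-step samplers with $\max_n|B_n|\le b_N$ whose output laws converge weakly to $q$. We write $\mathcal R(b)$ for the set of reachable laws.

### 3.1 Truncation Error as a Control

Consider the system

$$\dot z=X_\tau(z)+U_\tau z,\qquad U_\tau=\begin{pmatrix}u_1(\tau)&u_2(\tau)\\0&0\end{pmatrix},\tag{4}$$

with two piecewise constant scalar controls.

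**Proposition 1.**

*(a) If $b_N=o(\sqrt N)$, every sequence of tuned samplers converges locally uniformly to $\phi_{0,S}$. Hence $\mathcal R(b)=\{\mu\}$.*

*(b) If $\liminf b_N/\sqrt N<\infty$, the laws in $\mathcal R(b)$ have uniformly bounded second moments.*

*(c) Every flow of (4) over $[0,S]$ is a locally uniform limit of samplers with $\max_n|B_n|=O(\sqrt N)$, and with $B_n=0$ wherever $U=0$.*

See Appendix B for a proof. The mechanism is the expansion $e^{hB}(I-hB)=I-\frac12h^2B^2+\cdots$. The second term is as large as the drift once $|B|\approx h^{-1/2}$.

### 3.2 Exact Scores: Only Symmetry and Independence Survive

A *symmetry* of a law is an orthogonal map that preserves it. A *factor* is a subspace $W$ such that the projections onto $W$ and $W^\perp$ are independent. Let $\mathcal I(p)$ be the set of laws that have every symmetry and every factor of $p$.

**Assumption 1.** The law $p$ has compact support that lies in no affine hyperplane. In addition, either the support is finite or $\nabla^2\psi_S(0)$ has distinct eigenvalues.

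Finite support covers training sets and distributions of quantized images. The eigenvalue condition covers generic continuous data.

**Theorem 1.** *Let the score be exact for a law $p$ satisfying Assumption 1. Then $\mathcal R(b)\subseteq\mathcal I(p)$ for every $b$, and*

$$\mathcal R(b)=\mathcal I(p)\quad\Longleftrightarrow\quad b_N/\sqrt N\to\infty.$$

*In that case it suffices to tune $B_n$ in an arbitrarily short final time window, with $B_n=0$ before it.*

See Appendices C and D for a proof. For example, if $p$ is uniform on $\{\pm1\}^d$, the reachable laws are exactly the powers $q_1^{\otimes d}$ of symmetric laws on $\mathbb R$. If an image set has no nontrivial factor, and its only nontrivial symmetry is the horizontal flip, they are exactly the flip-invariant laws.

**Corollary 1.** *Let $p$ be the empirical law of at least $d+1$ points drawn independently from a density. Almost surely, every law on $\mathbb R^d$ is reachable whenever $b_N/\sqrt N\to\infty$.*

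*Proof.* Almost surely the points affinely span $V$, have distinct norms, and contain no parallelogram. A symmetry must then fix each point, so it is the identity. A factor other than $0$ and $V$ would make the support a product of two sets with at least two points each, which contains a parallelogram. ∎

**How Momentum Is Used.** Suppose the sampler can already apply the shear

$$\mathsf S_g(x,m)=(x,m+g(x)).$$

Shrink the momentum by a factor $\delta$ and add $g(x)$ to it. In suitable coordinates the denoiser reads only the momentum, which is now close to $g(x)$. Running the ODE for time $\delta$ therefore adds a multiple of $\delta D(g(x))$ to it. Subtracting $g(x)$ and undoing the shrinking restores the old momentum, plus a multiple of $D(g(x))$.

The momentum thus serves as working memory without being erased, and the sampler can evaluate nested expressions in $D$. Appendix C makes this precise, including an extra term caused by the time dependence of $D$. Appendix D shows that these expressions can transport $\mu$ arbitrarily close to any law in $\mathcal I(p)$.

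### 3.3 Learned Scores: Every Law Is Reachable

A trained network need not be a gradient or have the form (2). Two conditions at the final noise level suffice in its place.

**Theorem 2.** *Let $d\ge2$ and $b_N/\sqrt N\to\infty$. Assume that*

*(i) no subspace $W\ne V$ satisfies $Y_S(W^2)\subseteq W^2$, and*

*(ii) every $d\times d$ matrix is a nonnegative combination of Jacobians $\partial_xY^m_S(z)$, $z\in V^2$.*

*Then every law on $\mathbb R^d$ is reachable. The conditions are open in $C^1_{\rm loc}$, and every $Y$ satisfies them after an arbitrarily small uniform perturbation.*

See Appendix E for a proof. When the conditions hold, finitely many evaluations of the network and its Jacobian certify them.

## 4 Additional Results

The next two results show that neither the momentum nor the absence of noise can be dropped. In both settings, no law supported on exactly two points is reachable. See Appendix F for proofs.

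**Proposition 2 (No Momentum).** *Consider a non-augmented diffusion with smooth scalar coefficients, positive noise variance on $[t_{\min},T]$, a Gaussian prior, and the exact score of a compactly supported law. Run conjugate Euler with scalars $B_n=\lambda_n$ such that $h|\lambda_n|\le\frac12$. Every weak limit of the output laws is a point mass or a bi-Lipschitz image of a Gaussian.*

**Proposition 3 (Injected Noise).** *Let*

$$z_{n+1}=M_nz_n+h\,y_n(z_n)+\xi_n,\qquad \xi_n\sim\mathcal N(0,\Lambda_n\otimes I_d),$$

*with independent noises and $z_0$ drawn from the PSLD prior. The $2\times2$ matrices $M_n$ are arbitrary, while $|y_n|\le C$ and $\Lambda_n\succeq(h/C)I$. Let the output be any linear combination of $x_N$ and $m_N$, up to an error $O(h)$. Every weak limit of the output laws is $\delta_0$ or has a density.*

The Conjugate OBA sampler of Pandey et al. (2023), with the unmodified Ornstein–Uhlenbeck update and $h|B_n|\le1$, has this form when its state is recorded after each noise injection.

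## 5 Discussion

**Contributions.** We determined the limiting laws of tuned conjugate integrators. Every fixed frame gives a consistent solver, yet frames chosen separately for each budget can generate an arbitrary distribution. A good sample-quality score after unrestricted tuning therefore need not reflect the law learned by the network. The constraint $|B_n|=o(\sqrt N)$ restores that link in the limit. Appendix A discusses earlier work.

**Future Directions.** The universality results are asymptotic and give no rate in $N$. They do not say that a single scalar tuned over 100 steps is expressive, and we have not tested the conditions of Theorem 2 on a trained checkpoint. The number of steps needed for a given target is open. So is the classification for data with continuous symmetry groups, which Assumption 1 excludes.

## References

- A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*, 2022.
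- K. Beauchard and E. Pozzoli. Small-time approximate controllability of bilinear Schrödinger equations and diffeomorphisms. arXiv:2410.02383, 2024.
- M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
- Y. Cai and Y. Duan. Achieving universal approximation and universal interpolation via nonlinearity of control families. arXiv:2510.03676, 2025.
- C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.
- Y. Duan and Y. Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903, 2023.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- V. Jurdjevic and I. Kupka. Polynomial control systems. *Math. Ann.*, 1985.
- I. Kaplansky. The structure of certain operator algebras. *Trans. Amer. Math. Soc.*, 1951.
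- B. Kazandjian, E. Pozzoli and M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960, 2025.
- K. Pandey and S. Mandt. A complete recipe for diffusion generative models. *ICCV*, 2023.
- K. Pandey, M. Rudolph and S. Mandt. Efficient integrators for diffusion generative models. arXiv:2310.07894, 2023.
- N. Shaul, J. Perez, R. T. Q. Chen, A. Thabet, A. Pumarola and Y. Lipman. Bespoke solvers for generative flow models. arXiv:2310.19075, 2023.
- N. Shaul et al. Bespoke non-stationary solvers for fast sampling of diffusion and flow models. *ICML*, 2024.
- D. Watson, W. Chan, J. Ho and M. Norouzi. Learning fast samplers for diffusion models by differentiating through sample quality. *ICLR*, 2022.

## A Related Work

Pandey et al. (2023) analyze the stability of conjugate integrators. Shaul et al. (2023, Theorem 2.2) prove that a solver keeps its order under any fixed regular change of coordinates. Watson et al. (2022) and Shaul et al. (2024) optimize larger families of scalar coefficients. We know of no earlier description of the laws that such families can reach.

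In control theory, Duan and Cai (2023) and Cai and Duan (2025) obtain universality from all affine vector fields together with one nonlinearity. Cuchiero et al. (2020) and Agrachev and Sarychev (2022) use finitely many suitably chosen vector fields.

The closest result is that of Kazandjian et al. (2025). They approximate all Hamiltonian diffeomorphisms in small time using $d+1$ controls, one of which multiplies a chosen nonlinear potential. System (4) has two controls in every dimension. Both are linear and act identically on all coordinates, and the only nonlinearity is a given time-dependent drift that runs forward. Theorem 1 also identifies the reachable set when universality fails.

Several ideas in the proofs are borrowed. Enlarging a control system by limits goes back to Jurdjevic and Kupka (1985). Beauchard and Pozzoli (2024) and Kazandjian et al. (2025) conjugate short drifts by large controls, and the latter also use shears and periodic rotations. Computing in an occupied register is the idea of Ben-Or and Cleve (1992). Lemma 6 uses the argument of Goursat's lemma. Lemma 7 contains a Stone–Weierstrass theorem for matrix fields of the kind due to Kaplansky (1951), which we prove directly.

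## B Proof of Proposition 1

Let $|B|\le Kh^{-1/2}$. Constants below may depend on $K$. Expanding the exponential gives

$$e^{h(B-\Pi F)}(I-hB)=I-h\Pi F-\tfrac12h^2B^2+O(h^{3/2}).$$

The second term of (3) is $\frac h2\Pi Qs(z,t)+O(h^{3/2}(1+|z|))$. In the splitting schemes, intermediate states are within $O(h(1+|z|))$ of $z$ and enter the increments with coefficients $O(h)$. So all three samplers satisfy $|z^+|\le(1+Ch)|z|+Ch$ globally. On bounded sets they satisfy

$$z^+=z+hX_\tau(z)-\tfrac12h^2\Pi B^2z+O(h^{3/2}).\tag{5}$$

Iterating the global bound gives $|z_N|\le C'(1+|z_0|)$. Applied along a subsequence, with Fatou's lemma, this proves (b). It also keeps trajectories from a compact set bounded.

For (a), we have $h^2B_n^2=o(h)$ uniformly in $n$. So (5) is Euler's method for (1) with local error $o(h)$, and Gronwall's inequality applies.

For (c), take $B_n=0$ where $U=0$. On any other interval where $U$ is constant, fix $k>4|U|$. Let $C_1$ be the square root of $kI-4U$ given by the binomial series, and let $C_2=\sqrt k\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then $C_1^2+C_2^2=-4U$. Alternate between $B_n=C_1/\sqrt h$ and $B_n=C_2/\sqrt h$. Since $\Pi U=U$, two steps of (5) give

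$$z\mapsto z+2h\,(X_\tau(z)+Uz)+O(h^{3/2}).$$

The finitely many jumps of $U$ and the unpaired steps contribute $O(h)$ in total. Gronwall's inequality completes the proof. ∎

## C Maps Attainable in Small Time

### C.1 Setup

We give the continuous maps $V^2\to V^2$ a metric for locally uniform convergence. Composition is jointly continuous in this topology. Let $\mathcal F[\tau,\tau']$ be the closure of the set of flows of (4) over $[\tau,\tau']$.

A map $\Psi$ is *attainable at $\tau$* if $\operatorname{dist}(\Psi,\mathcal F[I_j])\to0$ for every sequence of nondegenerate intervals $I_j\subseteq[0,S]$ whose endpoints both tend to $\tau$. Let $\mathcal A_\tau$ be the set of these maps. It is closed and contains the identity. Halving the intervals shows that it is closed under composition. Using short subintervals at the two ends of $[\tau,\tau']$ gives

$$\mathcal A_{\tau'}\circ\phi_{\tau,\tau'}\circ\mathcal A_\tau\subseteq\mathcal F[\tau,\tau'].\tag{6}$$

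Below, $[\sigma,\sigma+\delta]$ denotes an interval with $\sigma\to\tau$ and $\delta\to0$.

**Lemma 1.** *Every $2\times2$ matrix with positive determinant lies in every $\mathcal A_\tau$.*

*Proof.* Let $E_{kl}$ be the matrix units. The controls $U=\theta E_{11}/\delta$ and $U=\theta E_{12}/\delta$ give $e^{\theta E_{11}}$ and $I+\theta E_{12}$ in the limit, for all real $\theta$.

Suppose first that $\ell=(L_\tau)_{21}\ne0$. Since $Y$ is bounded, $\phi_{\sigma,\sigma+\delta}(z)=Rz+O(\delta)$ uniformly in $z$, where $R=I+\delta L_\sigma+O(\delta^2)$ is the propagator of the linear part. Put $P=\operatorname{diag}(1/(|\ell|\delta),1)$ and $\varsigma=\operatorname{sign}\ell$. Then

$$P^{-1}\circ\phi_{\sigma,\sigma+\delta}\circ P\to I+\varsigma E_{21},$$

so this shear is attainable by (6). The product $(I-\varsigma E_{12})(I+\varsigma E_{21})(I-\varsigma E_{12})$ is a quarter turn, whose cube is its inverse. Conjugating by it gives all lower shears. The shears and the maps $e^{\theta E_{11}}$ generate all matrices of positive determinant.

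If $\ell=0$, each interval contains an interior time at which $L_{21}\neq0$. Apply the desired matrix at that time using (6). The uncontrolled flows on both sides tend to the identity. ∎

Put $\Theta_{\sigma,\delta}=(I-\delta L_\sigma)\circ\phi_{\sigma,\sigma+\delta}$. Taylor expansion, Lemma 1 and (6) give, for small $\delta$,

$$\Theta_{\sigma,\delta}(z)=z+\delta Y_\sigma(z)+O(\delta^2),\qquad \mathcal A_{\sigma+\delta}\circ\Theta_{\sigma,\delta}\circ\mathcal A_\sigma\subseteq\mathcal F[\sigma,\sigma+\delta].\tag{7}$$

The error is uniform in $\sigma$ and on bounded sets of $z$.

**Lemma 2.** *Let $b_N/\sqrt N\to\infty$. Every weak limit of laws $g_\#\mu$ with $\mathsf S_g\in\mathcal A_S$ is reachable, with tuning confined to any given final window.*

*Proof.* By Lemma 1 and closedness, $(x,m)\mapsto(x,0)$ lies in $\mathcal A_S$. Following it by $\mathsf S_g$ and a quarter turn gives $(x,m)\mapsto(g(x),-x)$. Hence controls supported in the window produce position laws arbitrarily close to $g_\#\mu$. These laws are reachable by Proposition 1(c). Finally, a law is reachable exactly when its Lévy–Prokhorov distance to the set of $N$-step output laws tends to zero. This condition is closed under weak limits, also when tuning is confined to the window. ∎

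### C.2 Evaluating Nested Expressions

Call a smooth family $(g_\tau)_{\tau\in[0,S]}$ of maps $V\to V$ *admissible* if $\mathsf S_{\lambda g_\tau}\in\mathcal A_\tau$ for all $\tau$ and all real $\lambda$. Admissible families are closed under sums and under multiplication by smooth functions of $\tau$. A smooth family is admissible if, at each $\tau$, it is a locally uniform limit of admissible families. The identity is admissible by Lemma 1.

Now let the score be exact. Let $\mathcal T$ be the smallest vector space of maps $V\to V$ that contains the identity and is closed under $g\mapsto D_S\circ g$ and $g\mapsto\dot D_S\circ g$. Dots denote derivatives in $\tau$. We call the elements of $\mathcal T$ *terms*.

**Lemma 3.** *For every term $g$, we have $\mathsf S_g\in\mathcal A_S$.*

*Proof.* By (2), $Y_\tau(z)=k\otimes D_\tau(c^\top z)$ with $k=\frac12Qc$. Put $\kappa=c^\top k>0$. The matrix $P$ with rows $(k_2,-k_1)$ and $(c_1,c_2)$ has determinant $\kappa$. It satisfies $Pk=\kappa e_2$ and $c^\top P^{-1}=e_2^\top$. By Lemma 1, the inclusion in (7) also holds for

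$$\tilde\Theta(x,m):=P_\sigma\Theta_{\sigma,\delta}P_\sigma^{-1}(x,m)=\big(x,\;m+\delta\kappa_\sigma D_\sigma(m)\big)+O(\delta^2).$$

Let $g$ be admissible, let $\lambda\ne0$, and put $\varsigma=\operatorname{sign}\lambda$. Define

$$\Psi_\sigma(x,m)=\big(\varsigma x,\;g_\sigma(x)+\delta m/\lambda\big),\qquad\text{that is,}\qquad \Psi_\sigma=\operatorname{diag}(\varsigma,\delta/\lambda)\circ\mathsf S_{\lambda g_\sigma/\delta}.$$

The diagonal matrix has positive determinant, so $\Psi_\sigma$ and its inverse lie in $\mathcal A_\sigma$. Define $\Psi_{\sigma+\delta}$ in the same way from $g_{\sigma+\delta}$. Substitution gives

$$\Psi_{\sigma+\delta}^{-1}\circ\tilde\Theta\circ\Psi_\sigma(x,m)=\Big(x,\;m+\lambda\big[\kappa_\sigma D_\sigma(g_\sigma(x))-\dot g_\sigma(x)\big]\Big)+O(\delta).$$

Thus $\kappa D\circ g-\dot g$ is admissible.

Apply this to $ng$ and divide by $n$. Since $D$ is bounded, letting $n\to\infty$ shows that $\dot g$ is admissible. Hence $D\circ g$ is admissible. It follows that

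$$\dot D\circ g=\frac{d}{d\tau}(D\circ g)-\lim_{\theta\to0}\frac{D\circ(g+\theta\dot g)-D\circ g}{\theta}$$

is admissible too. The values at $\tau=S$ of admissible families therefore include $\mathcal T$. ∎

## D Proof of Theorem 1

### D.1 Necessity

A symmetry of $p$ commutes with every $D_\tau$. Along a factor $W$, every $D_\tau$ splits into a map of $W$ and a map of $W^\perp$. Each sampler is built from $2\times2$ matrices and the maps $D_\tau$, so it has both properties too. The prior is orthogonally invariant and has independent components in $W^2$ and $(W^\perp)^2$. Hence every output law lies in $\mathcal I(p)$.

The set $\mathcal I(p)$ is weakly closed, so $\mathcal R(b)\subseteq\mathcal I(p)$. In particular, $\mu\in\mathcal I(p)$. Moreover, $\mathcal I(p)$ contains all centered isotropic Gaussians. By Proposition 1(b), equality therefore forces $b_N/\sqrt N\to\infty$.

For the converse, Lemmas 2 and 3 reduce the theorem to showing that $\{g_\#\mu:g\in\mathcal T\}$ is weakly dense in $\mathcal I(p)$.

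### D.2 Decomposing the Data

We drop the subscript $S$ and write $H=\nabla^2\psi$. Each $H(y)$ is the covariance of a reweighting of $p$, so $H(y)\succ0$. The matrices $H(y)$ are symmetric, so $V$ is an orthogonal sum of minimal nonzero subspaces $V_1,\dots,V_l$ invariant under all of them.

Since $H$ is block diagonal, $\psi$ is a sum of functions on the $V_i$. The Laplace transform of $e^{-r|v|^2/2}p(dv)$ therefore factorizes, and so does $p$. Write $p=\bigotimes_ip_i$, and define $\psi_i,D_i,H_i$ from $p_i$. Every term splits as $g=\bigoplus_ig_i$ with $g_i:V_i\to V_i$.

Let $\mathcal G$ be the set of isometric linear bijections $J:V_i\to V_j$ with $J_\#p_i=p_j$, over all $i,j$. Terms are *equivariant*, meaning that $g_j\circ J=J\circ g_i$ for $J\in\mathcal G$. The set $\mathcal G$ is finite. Indeed, by Assumption 1, each $J$ either matches two finite spanning sets or matches the eigenlines of $H_i(0)$ and $H_j(0)$.

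Call $x\in V_i$ *generating* if $\{g_i(x):g\in\mathcal T\}=V_i$. The generating points form an open set that is preserved by $\mathcal G$.

**Lemma 4.** *Almost every $x\in V_i$ is generating.*

*Proof.* Suppose the support is finite. For almost every $x$, the numbers $\langle v,x\rangle$ with $v\in\operatorname{supp}p_i$ are distinct. If a linear form $\ell$ vanishes on $D_i(\theta x)$ for all real $\theta$, then

$$\sum_vp_i(v)\,e^{-r|v|^2/2}\,\ell(v)\,e^{\theta\langle v,x\rangle}\equiv0.$$

The exponentials are linearly independent. So $\ell$ vanishes on the support, and $\ell=0$.

Otherwise $H_i(0)$ has distinct eigenvalues. The subspace $\{g_i(x):g\in\mathcal T\}$ contains $x$ and is stable under $D_i$, hence under its derivative $H_i(0)$. It equals $V_i$ whenever $x$ has a nonzero component on each eigenline. ∎

**Lemma 5.** *If a linear bijection $J:V_i\to V_j$ satisfies $D_j\circ J=J\circ D_i$ and $\dot D_j\circ J=J\circ\dot D_i$, then $J\in\mathcal G$.*

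*Proof.* Differentiating gives $H_j(Jy)J=JH_i(y)$. So $J^\top JH_i(y)$ is symmetric, which means that $J^\top J$ commutes with every $H_i(y)$. Its eigenspaces are invariant, and minimality gives $J^\top J=\rho^2I$.

In forward time, $da/dt=Fa$ and $d\Sigma/dt=F\Sigma+\Sigma F^\top+Q$. These give $\dot r=c^\top Qc=2\kappa$. Also $\partial_r\psi_i=-\frac12(\Delta\psi_i+|\nabla\psi_i|^2)$ by (2). Therefore

$$\dot D_i=-\kappa\,(\Delta D_i+2H_iD_i).$$

Since $J$ intertwines both $\dot D$ and $HD$, we get $(\Delta D_j)(Jy)=J\Delta D_i(y)$. On the other hand, applying $\Delta$ to $D_j(Jy)=JD_i(y)$ gives $\rho^2(\Delta D_j)(Jy)=J\Delta D_i(y)$. The map $D_i$ is bounded and nonconstant, so it is not harmonic. Hence $\rho^2=1$.

It follows that $\psi_j\circ J-\psi_i$ is constant. Uniqueness of Laplace transforms gives $J_\#p_i=p_j$. ∎

**Lemma 6.** *Let $x\in V_i$ and $x'\in V_j$ be generating, with $x'\ne Jx$ for all $J\in\mathcal G$ from $V_i$ to $V_j$. Then*

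$$R:=\{(g_i(x),g_j(x')):g\in\mathcal T\}=V_i\times V_j.$$

*Proof.* The subspace $R$ projects onto both factors. It is stable under $(D_i,D_j)$ and $(\dot D_i,\dot D_j)$. Differentiating shows that it is stable under $(H_i(v),H_j(v'))$ for every $(v,v')\in R$.

Hence $\{w':(0,w')\in R\}$ is invariant under every $H_j(v')$, so it is $0$ or $V_j$. Likewise $\{w:(w,0)\in R\}$ is $0$ or $V_i$. If either is the whole space, then $R=V_i\times V_j$. Otherwise $R$ is the graph of a linear bijection $J$ with $Jx=x'$. Lemma 5 puts $J$ in $\mathcal G$, a contradiction. ∎

### D.3 Uniform Approximation by Terms

Let $K$ be a compact, $\mathcal G$-invariant set of generating points in the disjoint union of the $V_i$. We regard a term as the map on $K$ that equals $g_i$ on $K\cap V_i$, and we treat $H$ in the same way.

**Lemma 7.** *Every continuous equivariant map $f$ on $K$ with $f(K\cap V_i)\subseteq V_i$ is a uniform limit of terms.*

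*Proof.* Let $\mathcal M$ be the uniform closure of the terms on $K$. Let $\mathcal B$ be the uniformly closed algebra of matrix fields generated by $I$ and the symmetric fields $H\circ g$, $g\in\mathcal T$. For terms $g$ and $g'$,

$$(H\circ g)\,g'=\lim_{\theta\to0}\frac{D\circ(g+\theta g')-D\circ g}{\theta}\in\mathcal M.$$

Thus $\mathcal B\mathcal M\subseteq\mathcal M$. By polynomial approximation, applying a continuous function to the eigenvalues of a symmetric element of $\mathcal B$ gives an element of $\mathcal B$.

**Step 1: separating two orbits.** Let $x,x'\in K$ lie in different $\mathcal G$-orbits, with $x'\in V_j$. For each $v\in V_j$, Lemma 6 gives a term with $g(x)=0$ and $g(x')=v$. The field $H\circ g-H(0)\in\mathcal B$ vanishes at $x$ and equals $H_j(v)-H_j(0)$ at $x'$.

These matrices have no common null vector $e\ne0$. Otherwise $D_j(\theta e)=D_j(0)+\theta H_j(0)e$ would be unbounded in $\theta$. A finite sum of squares of these fields is therefore positive semidefinite on $K$, zero at $x$, and positive definite at $x'$.

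**Step 2: separating two sets.** Let $K_0,K_1\subseteq K$ be disjoint, closed and invariant. Fix $x\in K_1$. By Step 1 and compactness of $K_0$, some $Z_x\succeq0$ in $\mathcal B$ has $Z_x(x)=0$ and $Z_x\succeq I$ on $K_0$. The field $(I-Z_x)_+$ vanishes on $K_0$ and equals $I$ at $x$.

By compactness of $K_1$, a positive combination of finitely many of these fields is $\succeq I$ on $K_1$. Applying $\theta\mapsto\min(\theta,1)$ gives $E\in\mathcal B$ with $0\preceq E\preceq I$, $E=0$ on $K_0$, and $E=I$ on $K_1$.

**Step 3: scalar multipliers.** Let $\chi:K\to[0,1]$ be continuous and invariant. For $1\le k\le n$, take $E_k$ from Step 2 with $K_0=\{\chi\le(k-1)/n\}$ and $K_1=\{\chi\ge k/n\}$. Then $\|n^{-1}\sum_kE_k-\chi I\|\le1/n$. Hence $\chi I\in\mathcal B$.

**Step 4: gluing.** Fix $\eta>0$. Each $x\in K$ is generating, so some term $g^x$ has $g^x(x)=f(x)$. The function $w_x=(\eta-|g^x-f|)_+$ is continuous, invariant and positive at $x$. Choose finitely many $x$ such that $\sum w_x>0$ on $K$. By Step 3, the map $\sum w_xg^x/\sum w_x$ lies in $\mathcal M$. It is within $\eta$ of $f$. ∎

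### D.4 From Maps to Laws

Let $q\in\mathcal I(p)$. Every $V_i$ is a factor of $p$, so $q=\bigotimes q_i$ and $\mu=\bigotimes\mu_i$. Every $J:V_i\to V_j$ in $\mathcal G$ extends to a symmetry of $p$: use $J^{-1}$ on $V_j$ if $j\neq i$, and the identity on the other blocks. Hence $J_\#q_i=q_j$ and $J_\#\mu_i=\mu_j$.

We construct an equivariant Borel map $f$ with $(f_i)_\#\mu_i=q_i$. Choose one block $V_i$ in each class of blocks linked by $\mathcal G$, and let $G_i$ be the finite symmetry group of $p_i$. It acts freely outside a finite union of proper subspaces, which is $\mu_i$-null. Let $\Omega$ be a Borel fundamental domain for this free action.

The law $\mu_i(\cdot\mid\Omega)$ has no atoms, so a Borel map pushes it to $q_i$. Extend this map equivariantly. The extension pushes $\mu_i$ to $|G_i|^{-1}\sum_{J\in G_i}J_\#q_i=q_i$. Transfer it to the linked blocks by $\mathcal G$.

Fix $\eta>0$. Lusin's theorem and Lemma 4 give a compact set $K$ of generating points on which $f$ is continuous, with $\mu_i(K\cap V_i)\ge1-\eta$ for every $i$. Replacing $K$ by the union of its finitely many $\mathcal G$-images makes it invariant and keeps $f$ continuous. Lemma 7 gives a term $g$ within $\eta$ of $f$ on $K$. As $\eta\to0$, these terms converge to $\bigoplus f_i$ in $\mu$-probability. Hence $g_\#\mu\to q$. ∎

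## E Proof of Theorem 2

**Translations.** Let $\zeta_\tau=(v_\tau,w_\tau)$ be a smooth path in $V^2$. All translations by multiples of $\zeta_\tau$ lie in $\mathcal A_\tau$, for every $\tau$, if and only if $v$ and $w$ are admissible as families of constant maps. This follows by conjugating with quarter turns, and with $\operatorname{diag}(\eta,1)$ as $\eta\downarrow0$.

For such a path, use $\Psi_\sigma(z)=\zeta_\sigma+\delta z/\lambda$ in (7). Then

$$\Psi_{\sigma+\delta}^{-1}\circ\Theta_{\sigma,\delta}\circ\Psi_\sigma(z)\to z+\lambda\big(Y_\tau(\zeta_\tau)-\dot\zeta_\tau\big).$$

As in Lemma 3, rescaling $\zeta$ and using boundedness of $Y$ separates the two summands. So both components of $Y_\tau(\zeta_\tau)$ are admissible.

The values at $S$ of admissible constant families thus form a subspace $W$ with $Y_S(W^2)\subseteq W^2$. By (i), $W=V$. By continuity, there is an interval $(S',S]$ on which all translations are attainable and (ii) still holds. We work on this interval.

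**Linear maps.** Let $A,A'$ be invertible $d\times d$ matrices. Suppose that $(x,m)\mapsto(A'x,A^{-1}m)$ and its inverse are attainable throughout the interval. Fix $z_0=(x_0,m_0)$ and conjugate $\Theta_{\sigma,\delta}$ by $\Psi(x,m)=z_0+(A'x,\delta A^{-1}m)$. The limit shows that $\mathsf S_g\in\mathcal A_\tau$ for

$$g(x)=A\,Y^m_\tau(x_0+A'x,\,m_0).\tag{8}$$

Lemma 1 permits $A'=\eta I$ and $A=(\theta/\eta)I$ with $\theta,\eta>0$. Remove $g(0)$ by a translation and let $\eta\to0$. This gives the shear by $x\mapsto\theta\,\partial_xY^m_\tau(z_0)x$. By (ii), all linear shears are attainable. Together with their quarter-turn conjugates they generate $SL_{2d}(\mathbb R)$. So (8) holds for all $A,A'$ of positive determinant, and by taking limits it holds for singular $A,A'$.

**All maps.** By (ii), some function $\varphi(\theta)=\langle e_k,Y^m_S(x_0+\theta e_l,m_0)\rangle$ is nonconstant. It is also bounded and continuous. Since $d\ge2$, we may take $A=ve_k^\top$ and $A'=e_l\xi^\top$ in (8), and we may shift $x_0$ along $e_l$. This gives the shear by $x\mapsto v\,\varphi(\langle\xi,x\rangle+\theta)$ for arbitrary $v,\xi,\theta$.

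For any bounded, continuous, nonconstant $\varphi$, finite sums of these maps approximate every continuous map uniformly on compact sets (Hornik, 1991, Theorem 2). Thus $\mathsf S_g\in\mathcal A_S$ for every continuous $g$. Since $\mu$ has no atoms, its continuous images are weakly dense among all laws. Lemma 2 gives the first claim.

**Genericity.** Condition (i) says that finitely many evaluations of $Y_S$ and linear combinations, starting from $0$, produce a basis of $V$. Condition (ii) says that the convex hull of finitely many Jacobians contains $0$ in its interior. Both conditions are open in $C^1_{\rm loc}$.

To obtain (i), perturb $Y^m_S$ successively near distinct points so that $v_1=Y^m_S(0,0)$ and $v_{k+1}=Y^m_S(v_k,0)$, $k<d$, are linearly independent. To obtain (ii), add narrow bumps that set $\partial_xY_S^m=\pm E_{kl}$ at $2d^2$ other points. All these changes can have arbitrarily small uniform norm. ∎

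## F Proofs for Section 4

**Proof of Proposition 2.** By the scalar versions of (2) and (3), each step has the form $x^+=\alpha_n(x+h\,y_n(x))$. Here $\alpha_n=e^{h\lambda_n}(1-h\lambda_n)+O(h)\ge\frac12$ for small $h$, and the $y_n$ are uniformly Lipschitz. With $\rho_N=\prod_n\alpha_n$, the sampler $\Phi_N$ satisfies

$$K^{-1}\rho_N|x-x'|\le|\Phi_N(x)-\Phi_N(x')|\le K\rho_N|x-x'|,$$

where $K$ depends on neither $N$ nor the tuning.

Suppose the output laws converge. Tightness and the lower bound, applied to two independent seeds, show that $\rho_N$ is bounded. The upper bound then shows that $\Phi_N(0)$ is bounded. By Arzelà–Ascoli, $\rho_N$ and $\Phi_N$ converge along a subsequence. The limit map is constant if $\rho_N\to0$, and bi-Lipschitz otherwise. ∎

**Proof of Proposition 3.** The error $O(h)$ does not affect weak limits, so we discard it. Compare the chain with the one in which every $y_n$ is zero. By the chain rule, the relative entropy of the path laws is at most

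$$\sum_n\tfrac12h^2C^2\cdot\frac Ch=\tfrac12C^3S=:K.$$

The comparison output has law $\gamma_N=\mathcal N(0,\sigma_N^2I_d)$ for some $\sigma_N\geq0$. So the output law $q_N$ satisfies $\mathrm{KL}(q_N\|\gamma_N)\le K$. Consequently, for every event $E$,

$$q_N(E)\le\frac{K+\log2}{\log(1/\gamma_N(E))}.$$

Pass to a subsequence on which $\sigma_N\to\sigma\in[0,\infty]$. If $\sigma=\infty$, the inequality applied to balls contradicts tightness. If $\sigma=0$, applied to complements of balls it gives the limit $\delta_0$. Otherwise, lower semicontinuity bounds the relative entropy of the limit with respect to $\mathcal N(0,\sigma^2I_d)$, so the limit has a density. ∎
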